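# The Sample Complexity of Topologically Densified Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure is $(b,c_\beta)$-connected if $b$ independent draws form a $\beta$-connected set with probability at least $c_\beta$. Hofer et al. (2020) linked this property of internal representations to generalization, through a concentration bound that depends on an unknown mass. We determine the best generalization guarantee that the property can give. Let $n=b/(l\log\frac{b}{1-c_\beta})$ and consider classifiers with margin $l\beta$, $l\ge2$, on a fixed representation of any dimension. The number of samples needed for expected error $\varepsilon$ is $\Theta(n\log\frac1\varepsilon)$ for arbitrary classifiers and $\Theta(n\log(1+\frac1{\varepsilon n^{1/3}}))$ for linear ones, down to an unavoidable error floor of order $(1-c_\beta)/b$. The upper bounds hold for all margin classifiers at once, and the lower bounds hold for every learning algorithm. In particular, linear classifiers generalize from $n^{2/3}$ samples, while any argument based on the mass around the training instances needs order $n$.

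## 1 Introduction

Many regularizers for small sample-size learning act on the last hidden layer of a neural network. The network is viewed as a composition $\gamma\circ\varphi$ of a feature extractor $\varphi$ and a linear classifier $\gamma$, and the regularizer shapes the distribution that $\varphi$ induces for each class.

Hofer et al. (2020) ask that $b$ random representations of a class be connected at scale $\beta$. They prove that a set of known mass then attracts further mass into its neighborhood. If the set surrounds the training instances and $\gamma$ has a margin, this mass is classified correctly. As they point out in their §2.3, the initial mass is unknown, so the result gives no error bound in terms of the sample size. It also leaves open whether mass concentration captures all that connectivity does for a linear classifier.

We make three **contributions**. First, we remove the unknown mass and show that connectivity alone bounds the mass lying far from a training sample. Second, we show that a connected measure lies near a short curve, and we derive a polynomially smaller sample complexity for linear classifiers. Third, we construct tasks on which no learning algorithm improves on either bound by more than a universal factor.

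### 1.1 Related work

The connectivity penalty is due to Hofer et al. (2019), and its probabilistic analysis to Hofer et al. (2020). We are not aware of earlier sample complexity bounds, upper or lower, under their hypothesis.

Classical margin theory bounds the error by the squared ratio of data radius to margin, divided by the sample size. Hanneke & Kontorovich (2026) give the sharp form for support vector machines. For connected classes this ratio can be of order $n$, which leads to $n^2/\varepsilon$ samples. More generally, when only the support of the data is restricted, the optimal sample complexity is a fat-shattering dimension divided by $\varepsilon$ (see Ashlagi et al., 2026). *Connectivity also restricts how thinly mass can be spread, and this changes the dependence on $\varepsilon$.*

The mass far from a sample is studied by Berend & Kontorovich (2012) and Maurer (2022). Vural & Guillemot (2015) bound the error of margin classifiers by covering numbers of the classes, and obtain exponential rates from a lower bound on the mass of balls. Neither quantity is assumed to be controlled here. Closest to our linear bound is the Pounce algorithm of Herbster (2008), whose mistake bound adds a number of clusters to a margin term for a single cluster. Optimized along a curve of length $n$, it gives the exponent $2/3$ for that algorithm. The same exponent appears in the entropy of convex hulls (Ball & Pajor, 1990). *We derive the curve from connectivity, find the transition to a logarithmic dependence on $\varepsilon$, and prove matching lower bounds.*

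Our proofs use several known ideas. The observation that an empty annulus disconnects a sample is from Hofer et al. (2020). We combine it with a weighted form of the second moment method for isolated vertices (see Penrose, 2003). We also use Gaussian perturbation of margin classifiers (Langford & Shawe-Taylor, 2002), small-ball estimates by chaining (Talagrand, 1993), and the trade-off between Gaussian shifts and small balls (Kuelbs & Li, 1993).

### 1.2 Notation & Learning setup

The representation space is $\mathbb R^d$ with the Euclidean metric, and $d$ is arbitrary. We write $B(z,t)$ for the *open* ball. The *$t$-extension* of a set consists of the points at distance at most $t$ from it. The symbols $\lesssim,\gtrsim,\asymp$ and the letter $C$ refer to universal constants.

**Definition 1** (Hofer et al., 2020). A finite set is *$\beta$-connected* if the graph joining its points at distance less than $\beta$ is connected. Equivalently, all its 0-dimensional Vietoris–Rips death-times are below $\beta$. A Borel probability measure is *$(b,c_\beta)$-connected* if $b$ independent draws form a $\beta$-connected set with probability at least $c_\beta$.

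Fix an integer $b\ge2$, a probability $c_\beta\in[\frac12,1)$ and real numbers $\beta,l>0$. Put
$$\theta=\frac{1-c_\beta}{b},\qquad \Lambda=\log\frac1\theta,\qquad N=\frac b\Lambda,\qquad n=\frac Nl .$$
*Throughout, we assume $N,n\ge120$.* Then $\Lambda>1$, $b\ge N$ and $\theta=e^{-b/N}\le1/(2N)$.

A *task* is a pair $(Q_+,Q_-)$ of $(b,c_\beta)$-connected measures on some $\mathbb R^d$. The training sample $(S_+,S_-)$ consists of $m\ge1$ independent draws from each. A classifier $\gamma$ with decision regions $D_+,D_-$ has error
$$\operatorname{err}(\gamma)=\tfrac12\sum_{y=\pm}\big(1-Q_y(D_y)\big).$$
It has *margin $l\beta$* on $(S_+,S_-)$ if each $D_y$ contains the $l\beta$-extension of $S_y$. We consider two families $\mathcal H$: all Borel classifiers (all), and those given by an affine hyperplane (lin). A task is *$\mathcal H$-separable* if some $\gamma\in\mathcal H$ has margin $l\beta$ on the two supports.

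**Definition 2.** Let $\overline m_{\mathcal H}(\varepsilon)$ be the least $m$ such that, for every task,
$$\mathbb E\,\sup\{\operatorname{err}(\gamma):\gamma\in\mathcal H\text{ has margin }l\beta\text{ on }(S_+,S_-)\}\le\varepsilon .$$
Here $\sup\emptyset=0$, and outer expectation is used if needed. Let $\underline m_{\mathcal H}(\varepsilon)$ be the least $m$ for which some learning algorithm has expected error at most $\varepsilon$ on every $\mathcal H$-separable task. The algorithm may be randomized, may know all parameters, and may output any classifier.

On a separable task an algorithm can always output a margin classifier, so $\underline m_{\mathcal H}\le\overline m_{\mathcal H}$. All proofs are in the supplementary material.

## 2 Learning from connected distributions

We address two questions: *(I) How much mass must a connected measure place around a training sample? (II) Does this mass account for the generalization of linear classifiers?*

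Upper bounds can be proved one class at a time. For a measure $Q$, a sample $S$ and a unit vector $w$, let
$$H_a(w)=\Big\{z:\langle w,z\rangle\ge\max_{x\in S}\langle w,x\rangle+a\Big\},$$
and define
$$e_{\rm all}(S)=Q\{z:\operatorname{dist}(z,S)\ge l\beta\},\qquad e_{\rm lin}(S)=\sup_{\|w\|=1}Q(H_{l\beta}(w)).$$
Both are upper semicontinuous in $S$, and $e_{\rm lin}\le e_{\rm all}$. Every $\gamma\in\mathcal H$ with margin $l\beta$ satisfies
$$1-Q_y(D_y)\le e_{\mathcal H}(S_y),\tag{1}$$
where the right side is computed with $Q=Q_y$.

### 2.1 From connectivity to sample complexity

The basic estimate says that few points are centers of light balls. It involves no reference set.

**Lemma 1.** *Let $Q$ be $(b,c_\beta)$-connected and write $p_r(x)=Q(B(x,r\beta))$. For every integer $1\le r\le N/5$,*
$$\int\frac{\exp(-2bp_r(x)/r)}{1+bp_{2r}(x)/r}\,dQ(x)\le6\theta .$$

Its first consequence answers Question (I).

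**Corollary 1.** *If $Q$ is $(b,c_\beta)$-connected, $l\ge2$ and $S\sim Q^m$, then*
$$\mathbb E\,e_{\rm all}(S)\le\max\{6\theta,\ e^{-m/(24n)}\}.$$

Its second consequence is geometric.

**Proposition 1.** *For every $(b,c_\beta)$-connected $Q$ there is a polygonal curve of length at most $C_0N\beta$ whose $6\beta$-extension has mass at least $1-240\theta$. One may take $C_0=18000$.*

**A short curve helps linear classifiers.** We sketch the reason, in units where the margin is $1$ and the curve has length about $n$.

*Observation 1.* Cut the curve into arcs of length $s$. Specifying a half-space along the whole curve, to within the margin, takes about $s^2+n/s$ bits. The choice $s=n^{1/3}$ gives $n^{2/3}$.

*Observation 2.* Most unit balls have mass at least of order $1/n$. An error region of mass $\varepsilon$ therefore occupies only about $\varepsilon n$ arcs. For $\varepsilon<n^{-1/3}$ it is cheaper to name these arcs and to specify the half-space only there. With $s^2=\varepsilon n$, this takes about $\varepsilon n\log(1+1/(\varepsilon n^{1/3}))$ bits.

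Dividing the description length by $\varepsilon$ suggests a sample size. Our main result shows that this size is both sufficient and necessary.

**Theorem 1.** *Let $l\ge2$ and $6\theta\le\varepsilon\le\frac1{10}$. Then*
$$\underline m_{\rm all}(\varepsilon)\asymp\overline m_{\rm all}(\varepsilon)\asymp n\log\frac1\varepsilon,$$
$$\underline m_{\rm lin}(\varepsilon)\asymp\overline m_{\rm lin}(\varepsilon)\asymp n\log\Big(1+\frac1{\varepsilon n^{1/3}}\Big).$$
*For $\varepsilon<\theta/2$, all four quantities are infinite.*

When the margin is well below $\beta$, only Observation 1 applies.

**Theorem 2.** *Let $l\le2$ and $720\theta\le\varepsilon\le\frac1{10}$. Then*
$$\overline m_{\rm lin}(\varepsilon)\lesssim\frac{n^{2/3}+l^{-2}\log(1/\varepsilon)}{\varepsilon}.$$
*If $l\le\frac18$, then $\underline m_{\rm lin}(\varepsilon)\gtrsim n^{2/3}/\varepsilon$ and $\underline m_{\rm all}(\varepsilon)=\infty$. In particular, both linear sample complexities are of order $n^{2/3}/\varepsilon$ for $N^{-1/2}\log^{3/4}(1/\varepsilon)\le l\le\frac18$.*

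### 2.2 Ramifications of Theorems 1 and 2

**The limit of mass concentration.** An argument that uses only the mass in the $l\beta$-extension of the training sample applies to every margin classifier. It therefore cannot improve on $\overline m_{\rm all}$. At constant $\varepsilon$, such an argument loses a factor of order $n^{1/3}$ for linear classifiers when $l\ge2$, and gives no finite bound when $l\le\frac18$. This answers Question (II) in the negative.

**Two phases.** For $l\ge2$, the linear sample complexity is of order $n^{2/3}/\varepsilon$ while $\varepsilon\ge n^{-1/3}$. Below that level it grows only logarithmically in $1/\varepsilon$. Theorem 2 shows that the second phase needs a margin comparable to $\beta$.

**The role of $c_\beta$.** Raising $c_\beta$ from $\frac12$ to $1-\frac1b$ changes $n$ by less than a factor of two, but lowers $\theta$ from $1/(2b)$ to $1/b^2$. In the worst case, a higher connection probability mainly lowers the attainable error.

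### 2.3 Limitations

*First*, the feature extractor must be independent of the sample on which the margin is measured, as when the last layer is fitted on fresh data. Some such assumption is needed. If the input distribution has no atoms, an unrestricted $\varphi$ can move the training instances anywhere without changing $Q_\pm$.

*Second*, the constants are large, and our standing assumption excludes sub-batch sizes such as $b=16$. The results describe how the guarantees scale.

*Third*, we do not settle the range $\frac18<l<2$, nor the margins below the range stated in Theorem 2. Theorem 1 does fail at $l=1$. To see this, take $c_\beta=\frac12$ and let $Q_-$ be a distant point mass. Let $Q_+$ put mass $1/b$ at the origin and spread the rest evenly over $0.9\beta e_1,\dots,0.9\beta e_d$. A $b$-sample contains the origin, and so is connected, with probability above $\frac12$. A training sample with $m\le b/2$ misses the origin with probability at least $\frac12$, and its $\beta$-extension then has mass at most $1/b+m/d$. Letting $d\to\infty$ gives $\overline m_{\rm all}(\frac1{10})>b/2$, although $n=b/\log(2b)$.

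## 3 Hard instances

One construction gives all lower bounds. Each class has a rail, and the two rails are parallel. Midway between them lie tips, each joined by a stem to the rail of its own class. A learner that misses a tip and its stem has to guess the label.

Choose units with $l\beta=1$. Fix an even $k\ge2$, a number $\rho\ge2$ with $\rho k\le n/20$, and $0<\tau\le1/k$. Let $v_i=\rho e_i\in\mathbb R^k$. Walk along the polygon through $v_1,\dots,v_k$, and let $\Pi$ be the set of points reached at arc lengths $0,\beta/2,\beta,\dots$

Let $\sigma\in\{\pm1\}^k$ satisfy $\sigma_{2j}=-\sigma_{2j-1}$ for all $j$. For $y=\pm1$, define $Q_y^\sigma$ on $\mathbb R^k\times\mathbb R$ as follows.

- Each point of the *rail* $\Pi\times\{4y\}$ gets mass $1/N$.
- If $\sigma_i=y$, each *stem* point $(v_i,yj\beta/2)$, for integers $1\le j<8l$, gets mass $1/N$.
- If $\sigma_i=y$, the *tip* $(v_i,0)$ gets mass $\tau$.
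- The remaining mass is added to the rail point $(v_1,4y)$.

**Proposition 2.** *Each $(Q_+^\sigma,Q_-^\sigma)$ is an all-separable task, and it is lin-separable if $\rho=2\sqrt k$. For $\tau=1/(k+8m)$, every learning algorithm has, for some $\sigma$, expected error at least*
$$\frac{k}{6(k+8m)}\,e^{-20m/n}.\tag{2}$$
*If $l\le\frac18$, the exponential factor can be omitted.*

The constraint $\rho k\le n/20$ allows $k\asymp n$ tips when $\rho=2$, and $k\asymp n^{2/3}$ tips when $\rho=2\sqrt k$. These are the two scales in Theorem 1.

## 4 Discussion

Connectivity of random sub-batches, together with a margin, implies generalization without any assumption on the dimension, the norm of the representations, or the mass of a reference set. For $l\ge2$, Theorem 1 gives the optimal guarantee up to constants.

The upper bounds extend to $K$ classes. Corollary 1 applies unchanged. A decision region of a $K$-class linear classifier is an intersection of at most $K-1$ half-spaces, so (1) holds with an extra factor $K-1$. We do not claim that this factor is optimal. It also remains open which restrictions on training preserve these rates when $\varphi$ and $\gamma$ are fitted to the same sample.

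---

# Supplementary Material

## S1 Mass of balls – Proof of Lemma 1

*Proof.* Let $X_0=\{x:p_r(x)\le\frac1{10}\}$. Outside $X_0$ the integrand is at most $e^{-b/(5r)}\le e^{-b/N}=\theta$. It remains to bound the integral over $X_0$ by $5\theta$. We count empty shells around sample points, bound the second moment of this count, and compare with the probability of disconnection.

**Part I.** For $1\le j\le r$, the $j$-th *shell* around $x$ is $\{z:(j-1)\beta\le\|z-x\|<j\beta\}$. Let $a_j(x)$ be its mass, and put
$$\lambda(x)=\frac{\mathbf 1_{X_0}(x)}{r+bp_{2r}(x)},\qquad v(x)=\sum_{j=1}^r(1-a_j(x))^{b-2},\qquad \mu=b\int\lambda v\,dQ .$$
Draw $Z_1,\dots,Z_b$ independently from $Q$. Let $Y_i$ count the shells around $Z_i$ that contain no $Z_{i'}$ with $i'\ne i$, and let $W=\sum_i\lambda(Z_i)Y_i$.

Suppose $W>0$, so that $Z_i\in X_0$ and $Y_i>0$ for some $i$. No edge of length less than $\beta$ crosses an empty shell. Hence the sample is disconnected, unless all of it lies in $B(Z_i,r\beta)$. Since $\theta\ge e^{-b/120}\ge10^{2-b}$,
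$$\mathbb P(W>0)\le b\theta+b\,10^{1-b}\le1.1\,b\theta .\tag{S1}$$

**Part II.** On $X_0$ we have $a_j\le\frac1{10}$, so
$$\mathbb EW=b\int\lambda\sum_j(1-a_j)^{b-1}\,dQ\ge0.9\mu .$$
As $Y_i^2\le rY_i$, the diagonal terms of $\mathbb EW^2$ sum to at most $br\int\lambda^2v\,dQ$.

For the other terms, let $U_x$ count the shells around $x$ that are missed by $Z_3,\dots,Z_b$. Then $Y_1Y_2\le U_{Z_1}U_{Z_2}$ and $\mathbb EU_x=v(x)$. The events that two disjoint sets are missed have nonpositive covariance, because $1-a-a'\le(1-a)(1-a')$. It follows that $\operatorname{Var}U_x\le v(x)$, and that $\operatorname{Cov}(U_x,U_{x'})\le0$ when $\|x-x'\|\ge2r\beta$. For closer pairs we use
$$\lambda(x)\lambda(x')\operatorname{Cov}(U_x,U_{x'})\le\tfrac12\big(\lambda(x)^2v(x)+\lambda(x')^2v(x')\big).$$
Integrating in $x$ and $x'$, the off-diagonal terms sum to at most $\mu^2+b^2\int\lambda^2v\,p_{2r}\,dQ$. Altogether,
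$$\mathbb EW^2\le\mu^2+b\int\lambda^2v\,(r+bp_{2r})\,dQ=\mu^2+\mu .$$

**Part III.** By Cauchy–Schwarz, $\mathbb P(W>0)\ge0.81\mu/(1+\mu)$. With (S1) and $b\theta\le\frac12$, this gives $\mu/(1+\mu)\le1.36\,b\theta\le0.68$. Hence $\mu\le5b\theta$. On $X_0$, convexity gives
$$v\ge\sum_je^{-2ba_j}\ge re^{-2bp_r/r}.$$
So the integrand of the lemma is at most $\lambda v$ on $X_0$, and its integral there is at most $\mu/b\le5\theta$. ∎

*Proof of Corollary 1.* Since $p_r\le p_{2r}$ and $1+t\le e^t$, Lemma 1 implies
$$\int e^{-3bp_{2r}/r}\,dQ\le6\theta .\tag{S2}$$
For every $r$ allowed in Lemma 1, Jensen's inequality now gives
$$\mathbb E\,Q\{z:\operatorname{dist}(z,S)\ge2r\beta\}=\int(1-p_{2r})^m\,dQ\le(6\theta)^{\min\{1,\,mr/(3b)\}}.\tag{S3}$$
Take $r=\lfloor l/2\rfloor$, so that $l/4\le r\le l/2\le N/5$. As $6\theta\le\sqrt\theta$, we have $(6\theta)^{mr/(3b)}\le e^{-\Lambda ml/(24b)}=e^{-m/(24n)}$. ∎

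## S2 A short curve – Proof of Proposition 1

*Proof.* Call $x$ *light* if $p_2(x)<1/(6N)$. At such a point $e^{-3bp_2(x)}>\sqrt\theta$. By (S2) with $r=1$, the light points have mass at most $6\sqrt\theta\le6/\Lambda$.

Draw $4b-3$ independent points, arranged as one root and four blocks of size $b-1$. Each block together with the root is connected with probability at least $\frac12$. Given the root, these four events are independent and equally likely. By Jensen's inequality, the whole sample is connected with probability at least $\frac1{16}$.

The expected number of light sample points is at most $24N$. Since $4b-3\ge3b$, (S3) shows that the expected mass at distance at least $2\beta$ from the sample is at most $6\theta$. Each of these two quantities exceeds 40 times its bound with probability at most $\frac1{40}$. As $\frac2{40}<\frac1{16}$, some $\beta$-connected finite set has at most $960N$ light points and has all but $240\theta$ of the mass within distance $2\beta$.

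Let $V$ be a maximal subset of this set with pairwise distances at least $4\beta$. The balls $B(x,2\beta)$, $x\in V$, are disjoint, so at most $6N$ points of $V$ are not light. Thus $|V|\le966N$. Every point of the set is within $4\beta$ of $V$. Hence $V$ is $9\beta$-connected, and its $6\beta$-extension has mass at least $1-240\theta$. Traversing each edge of a spanning tree twice gives a curve through $V$ of length at most $18\beta|V|\le C_0N\beta$. ∎

## S3 Half-spaces along a curve

Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$. A *slab* is a set $\Sigma=\{g:|\langle g,u\rangle|\le\alpha\}$ with $\alpha>0$. We use the inequality of Khatri (1967) and Šidák (1967): for every slab $\Sigma$ and every closed convex set $A=-A$,
$$\nu(A\cap\Sigma)\ge\nu(A)\nu(\Sigma).\tag{S4}$$
If $\|u\|\le\kappa$, the standard Gaussian tail bound gives $1-\nu(\Sigma)\le e^{-\alpha^2/(2\kappa^2)}$. Since $e^{-t}\le1/(1+t)$,
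$$-\log\nu(\Sigma)\le\log\Big(1+\frac{2\kappa^2}{\alpha^2}\Big)\le\min\Big\{\frac{2\kappa^2}{\alpha^2},\ 2\log\Big(1+\frac{2\kappa}\alpha\Big)\Big\}.\tag{S5}$$
We call $-\log\nu(\Sigma)$ the *cost* of the slab. By (S4), a countable intersection of slabs of total cost $t$ has measure at least $e^{-t}$.

**Lemma S1.** *Let $J\in\mathbb N$ and let $\Gamma:[0,J]\to\mathbb R^d$ be 1-Lipschitz with $\Gamma(0)=0$. For any $k\ge1$ integers $0\le t_1<\dots<t_k<J$,*
$$\nu\Big\{g:|\langle g,\Gamma(t)\rangle|\le\tfrac1{20}\ \text{ for all }t\in\bigcup_{i=1}^k[t_i,t_i+1]\Big\}\ge e^{-Ck\log(eJ/k)}.$$

*Proof.* Write $X(t)=\langle g,\Gamma(t)\rangle$, $t_0=0$ and $\alpha_j=2^{-j/4}/260$. Then $\sum_{j\ge0}\alpha_j\le\frac1{40}$.

**Part I: left endpoints.** For $1\le i\le k$, let $2^j$ be the largest power of two dividing $i$, and require
$$|X(t_i)-X(t_{i-2^j})|\le\alpha_j .$$
Removing the binary digits of $i$ one at a time shows that these slabs force $|X(t_i)|\le\frac1{40}$ for all $i$.

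For fixed $j$ there are at most $k2^{-j}$ slabs. Their intervals $(t_{i-2^j},t_i]$ are disjoint, so their lengths sum to at most $J$. We apply (S5), concavity of the logarithm, and the fact that $u\log(1+a/u)$ increases in $u$ for $a>0$. The total cost is at most
$$\sum_{j\ge0}2k2^{-j}\log\Big(1+\frac{2^{j+1}J}{k\alpha_j}\Big)\lesssim k\log\frac{eJ}k .$$

**Part II: inside the intervals.** For $1\le i\le k$, $j\ge1$ and $t=t_i+u2^{-j}$ with $u$ odd and $0<u<2^j$, require
$$|X(t)-X(t-2^{-j})|\le\alpha_j .$$
Binary expansion and continuity give $|X(t)-X(t_i)|\le\frac1{40}$ on $[t_i,t_i+1]$. By (S5), the total cost is at most $\sum_{j\ge1}k2^{j}4^{-j}\alpha_j^{-2}\lesssim k$.

Intersecting the slabs of both parts proves the lemma. ∎

The next lemma turns this estimate into a bound for all half-spaces at once.

**Lemma S2.** *Let $Q$ be any probability measure on $\mathbb R^d$. Let $R\ge1$, $0<\delta\le1$ and $s\ge R\sqrt{800\log(8/\delta)}$, and let $1\le k\le J$ be integers. Cut a 1-Lipschitz curve $\Gamma:[0,Js]\to\mathbb R^d$ into $J$ arcs of parameter length $s$. For a set $I$ of arcs, let $T_I$ be the $R$-extension of their union. Put*
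$$\Xi=s^2+k\log(eJ/k).$$
*If $m\ge C\,\Xi/\delta$ and $S\sim Q^m$, then with probability at least $1-\delta$,*
$$Q\big(T_I\cap H_{1/2}(w)\big)<\delta\qquad\text{whenever }\|w\|=1\text{ and }|I|\le k.\tag{S6}$$

*Proof.* By translation we may assume $\Gamma(0)=0$. It suffices to treat $|I|=k$.

**Part I: a random test set.** Independently of $S$ and of each other, draw a uniform set $I'$ of $k$ arcs, a vector $g\sim\nu$, and a uniform $t\in[-3Js,3Js]$. Let
$$F=\{z\in T_{I'}:\langle g,z\rangle\ge st\}.$$
Let $Y(S)$ be the probability, given $S$, that $F\cap S=\emptyset$ and $Q(F)\ge\delta/2$. By Fubini's theorem,
$$\mathbb EY(S)\le e^{-m\delta/2}.\tag{S7}$$

**Part II: harmless perturbations.** Fix a sample for which (S6) fails at some $w$ and $I$, and put $M=T_I\cap H_{1/2}(w)$. For $z\in T_I$, choose a point $\bar z$ on an arc in $I$ with $\|z-\bar z\|\le R$. The slab
$$\Sigma_z=\{g:|\langle g,z-\bar z\rangle|\le s/20\}$$
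has measure at least $1-e^{-s^2/(800R^2)}\ge1-\delta/8$.

Let $A_0$ be the set of $g$ that satisfy $|\langle g,x\rangle|\le s/20$ for all $x$ on the arcs in $I$, and that lie in $\Sigma_z$ for every $z\in S\cap T_I$. This set is closed, convex and symmetric. Lemma S1, applied to $\Gamma(s\,\cdot)/s$, and (S4) give
$$\nu(A_0)\ge e^{-Ck\log(eJ/k)}(1-\delta/8)^m\ge e^{-Ck\log(eJ/k)-m\delta/4}.$$
By (S4) again, each fixed $z\in M$ satisfies $|\langle g,z\rangle|\le s/10$ with probability at least $\frac34$ under $\nu(\,\cdot\mid A_0)$. Let $A$ be the set of $g\in A_0$ for which this inequality holds on at least half of the mass of $M$. Fubini's theorem and Markov's inequality give $\nu(A)\ge\nu(A_0)/2$. Since $A$ is symmetric,
$$\nu(sw+A)=e^{-s^2/2}\int_A\cosh(s\langle w,g\rangle)\,d\nu(g)\ge\tfrac12e^{-s^2/2}\nu(A_0).$$

**Part III: conclusion.** Let $h=\inf_{z\in M}\langle w,z\rangle$. Then $|h|\le Js+R\le2Js$, and $\langle w,z\rangle\le h-\frac12$ for $z\in S$. Suppose that
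$$I'=I,\qquad g\in sw+A,\qquad t\in[h-\tfrac38,h-\tfrac18].$$
Every $z\in S\cap T_I$ has $\langle g,z\rangle\le s(h-\frac12+\frac1{10})<st$, so $F\cap S=\emptyset$. On at least half of the mass of $M$ we have $\langle g,z\rangle\ge s(h-\frac1{10})>st$, so $Q(F)\ge\delta/2$. Consequently,
$$Y(S)\ge\binom Jk^{-1}\frac{\nu(sw+A)}{24Js}\ge e^{-C_1\Xi-m\delta/4}$$
for a universal $C_1$. Here we used that $\log\binom Jk$ and $\log J$ are both at most $k\log(eJ/k)$.

By (S7) and Markov's inequality, (S6) fails with probability at most $e^{C_1\Xi-m\delta/4}$. For $m\ge4(C_1+1)\Xi/\delta$, this is at most $e^{-s^2}\le\delta$. ∎

## S4 Upper bounds in Theorems 1 and 2

By (1), it suffices to bound $\mathbb E\,e_{\mathcal H}(S)$ for a single $(b,c_\beta)$-connected measure $Q$. Choose units with $l\beta=1$. The curve of Proposition 1 then has length at most $C_0n$. Let $T$ be its $6\beta$-extension. Given $s$, we put $J=\lceil C_0n/s\rceil$ and parametrize the curve on $[0,Js]$ with speed at most one. Set $\delta=\varepsilon/3$.

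*Proof of the upper bound in Theorem 2.* Apply Lemma S2 with
$$R=6/l,\qquad s^2=n^{2/3}+800R^2\log(8/\delta),\qquad k=J.$$
Then $\Xi=s^2+J\lesssim n^{2/3}+l^{-2}\log(1/\varepsilon)$. Since $1-Q(T)\le240\theta\le\delta$, (S6) implies $e_{\rm lin}(S)\le2\delta$. Hence $\mathbb E\,e_{\rm lin}(S)\le3\delta=\varepsilon$ once $m\ge C\,\Xi/\delta$. ∎

*Proof of the upper bounds in Theorem 1.* Corollary 1 gives
$$\overline m_{\rm lin}(\varepsilon)\le\overline m_{\rm all}(\varepsilon)\le\lceil24n\log(1/\varepsilon)\rceil .$$
Let $n_0$ be a large universal constant. If $n<n_0$ or $\delta<n^{-2/5}$, then $1/(\varepsilon n^{1/3})\gtrsim\varepsilon^{-1/6}$, and this bound already has the order claimed for linear classifiers. So assume $n\ge n_0$ and $\delta\ge n^{-2/5}$.

**Part I: most points have a heavy ball.** Define
$$G_1=\Big\{x\in T:Q(B(x,\tfrac12))\ge\frac1{200n}\Big\},\qquad G_2=\big\{x\in T:Q(B(x,1))\ge n^{-1/2}\big\},$$
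and $G=G_1\cup G_2$. For $r=\lfloor l/2\rfloor$ we have $r\beta\le\frac12$ and $b/r\le4n\Lambda$. On $T\setminus G$, the integrand in Lemma 1 is therefore at least $\theta^{1/25}/(5\Lambda\sqrt n)$. Using $\Lambda\theta^{1/100}\le100$ and $\theta\le1/n$, we obtain
$$1-Q(G)\le240\theta+30\sqrt n\,\Lambda\theta^{24/25}\le Cn^{-9/20}\le\delta ,$$
where the last step holds for $n_0$ large.

**Part II: errors occupy few arcs.** Suppose $e_{\rm lin}(S)>2\delta$. Then $Q(H_1(w)\cap G)\ge\delta$ for some unit $w$. Put $k_1=\lceil200\delta n\rceil$. We claim that $H_{1/2}(w)$ has a subset of mass at least $\delta$ that is covered by at most $2k_1$ balls of radius 2 centered in $T$.

*Case 1.* The set $H_1(w)\cap G_1$ contains $k_1$ points with pairwise distances at least 1. The balls of radius $\frac12$ around them are disjoint, lie in $H_{1/2}(w)$, and have total mass at least $\delta$. Their union is the required subset.

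*Case 2.* Otherwise, $H_1(w)\cap G_1$ is covered by fewer than $k_1$ unit balls centered in $T$. A subset of $G_2$ with pairwise distances at least 2 has at most $\sqrt n\le k_1$ points. So $G_2$ is covered by at most $k_1$ balls of radius 2 centered in $T$. The required subset is $H_1(w)\cap G$.

Every point of $T$ is within $6\beta\le3$ of the curve. The claim thus shows that (S6) fails for $R=5$ and $k=\min\{J,2k_1\}$.

**Part III: the arc length.** Put $s^2=\min\{\delta n,n^{2/3}\}$. Since $s^2\ge n^{3/5}$ and $\delta\ge n^{-2/5}$, the hypothesis on $s$ in Lemma S2 holds for $n_0$ large. Let $\xi=1/(\delta n^{1/3})$.

If $\xi\le1$, we use $k\log(eJ/k)\le J$ to get
$$\Xi\lesssim n^{2/3}=\delta n\xi\lesssim\delta n\log(1+\xi).$$
If $\xi>1$, then $s^2=\delta n$ and $J/k_1\lesssim\xi^{3/2}$. As $k\log(1+J/k)$ increases in $k$,
$$\Xi\le\delta n+2k_1+2k_1\log\Big(1+\frac J{2k_1}\Big)\lesssim\delta n\log(1+\xi).$$
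In both cases, Lemma S2 and Part II give $\mathbb P(e_{\rm lin}(S)>2\delta)\le\delta$ once $m\ge Cn\log(1+\xi)$. Then $\mathbb E\,e_{\rm lin}(S)\le\varepsilon$. Finally, $\log(1+\xi)\le3\log(1+1/(\varepsilon n^{1/3}))$. ∎

## S5 Lower bounds in Theorems 1 and 2

*Proof of Proposition 2.* A tip together with its stem is called a *branch*. Every branch has the same mass $\omega\le\tau+8/n$. If $l\le\frac18$, there are no stem points and $\omega=\tau$.

**Part I: connectivity.** The polygon has length $\sqrt2\rho(k-1)$, so $|\Pi|\le3\rho kl+1$. Each class has $k/2$ branches. The mass assigned before the last step is thus at most
$$\frac{3\rho k}n+\frac1N+\frac{4k}n+\frac{k\tau}2\le\frac3{20}+\frac1{120}+\frac1{10}+\frac12<1 .$$
So $Q_y^\sigma$ is a probability measure, and the masses on its rail do not depend on $\sigma$.

Consecutive points of a rail or of a branch are within $\beta/2$ of each other. The last point of a branch is within $\beta/2$ of some point of its rail in each of the two factors of $\mathbb R^k\times\mathbb R$, and so at distance less than $\beta$ from it. Hence a sample containing all rail and stem points is $\beta$-connected. There are at most $N$ such points, and $b$ draws miss any given one with probability at most $e^{-b/N}=\theta$. The sample is therefore connected with probability at least $1-N\theta\ge c_\beta$.

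**Part II: margin.** Each rail is at distance at least 4 from the other class, and different branches are at least $2\sqrt2$ apart. The 1-extensions of the two supports are thus disjoint, and the task is all-separable.

If $\rho=2\sqrt k$, consider
$$f(u,h)=h+k^{-1/2}\sum_i\sigma_iu_i .$$
The second term equals $2\sigma_i$ at $v_i$ and lies in $[-2,2]$ on the polygon. So $yf\ge2$ on the support of $Q^\sigma_y$. Since $\|\nabla f\|=\sqrt2<2$, the sign of $f$ has margin 1.

**Part III: error.** Choose $\sigma$ uniformly among the admissible sign vectors, and fix $j$. With probability $(1-\omega)^{2m}$, no training point lies on branch $2j-1$ or branch $2j$. Such a sample keeps its likelihood when $\sigma_{2j-1}$ and $\sigma_{2j}$ are swapped. Given the sample, any algorithm therefore misclassifies each of these two tips with probability $\frac12$. A misclassified tip adds $\tau/2$ to the error. Summing over the $k/2$ pairs gives
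$$\mathbb E\operatorname{err}\ge\frac{k\tau}4(1-\omega)^{2m}.\tag{S8}$$
For $\tau=1/(k+8m)$ we have $\omega\le\frac15$ and $m\tau\le\frac18$. Hence
$$(1-\omega)^{2m}\ge e^{-5m\omega/2}\ge e^{-5/16}e^{-20m/n}\ge\tfrac23e^{-20m/n},$$
and the factor $e^{-20m/n}$ is absent when $\omega=\tau$. This proves (2) on average over $\sigma$, and hence for some $\sigma$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Put $u=m/n$ and $a=n/k\ge1$. The reciprocal of (2) is
$$6(1+8au)e^{20u}\le6+6a(e^{28u}-1).$$
If $u\le\frac1{560}\log(1+\frac1{a\varepsilon})$, then $e^{28u}-1\le1/(20a\varepsilon)$. For $\varepsilon\le\frac1{10}$ the reciprocal is then at most $0.9/\varepsilon$, so the expected error exceeds $\varepsilon$. Every algorithm therefore needs
$$m>\frac n{560}\log\Big(1+\frac k{\varepsilon n}\Big).$$

For arbitrary classifiers, take $\rho=2$ and let $k$ be the largest even integer not exceeding $n/40$. Then $k\ge n/80$. For linear classifiers, take $\rho=2\sqrt k$ and let $k$ be the largest even integer not exceeding $(n/40)^{2/3}$. Then $k\ge n^{2/3}/24$. Both choices satisfy $k\ge2$ and $\rho k\le n/20$. Since $\log(1+x/c)\ge c^{-1}\log(1+x)$ for $c\ge1$, the two lower bounds of Theorem 1 follow.

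If $l\le\frac18$, the expected error is at least $k/(6k+48m)$, which exceeds $\varepsilon$ when $m<k/(120\varepsilon)$. The linear choice of $k$ gives $\underline m_{\rm lin}(\varepsilon)\gtrsim n^{2/3}/\varepsilon$.

The two claims of infinite sample complexity use variants of the construction in which $k$ is unrestricted. The margin argument and (S8) apply to both, with $\omega=\tau$.

*The error floor.* Take $\rho=2\sqrt k$ and $\tau=2\theta/k$. Keep the tips, and put the remaining mass $1-\theta$ at $(v_1,4y)$. All $b$ draws equal this point with probability $(1-\theta)^b\ge c_\beta$, so we obtain a lin-separable task. As $k\to\infty$ with $m$ fixed, (S8) tends to $\theta/2$. No finite $m$ therefore achieves an expected error $\varepsilon<\theta/2$.

*Arbitrary classifiers with $l\le\frac18$.* Take $\rho=2$ and $\tau=2/k$, and keep only the tips. Each class has diameter at most $2\sqrt2<8\le\beta$, so every sample is connected, and the task is all-separable. As $k\to\infty$, (S8) tends to $\frac12$. Hence $\underline m_{\rm all}(\varepsilon)=\infty$. ∎
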